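\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\rng}[1]{[\![#1]\!]}
\newcommand{\bg}{\boldsymbol{g}}

\title{\LARGE \bf A Short Proof of the Structural Theorem for\\ Decentralized Minimax Control with Nested Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
In this paper, we revisit the decentralized control problem with nested subsystems of Dave, Venkatesh, and Malikopoulos, which has finite-valued variables, a finite horizon, and a worst-case terminal cost. Their main theorem states that, without loss of optimality, each subsystem can replace its common information by its own set-valued information state and those of the less informed subsystems. We prove this theorem with one selection of representatives and one induction on time. The proof uses no dynamic program, no person-by-person optimization, and no prescriptions between subsystems. It also shows more: every strategy can be replaced by one of this structural form which, at each time, reaches no new state--action pair.
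\end{abstract}

\section{Introduction}

In vehicle platoons and hierarchical organizations, data often travel in one direction only, so that groups of agents are ordered by what they know. The data accumulate with time, and a structural result identifies a summary of them which is enough for optimal control. For a worst-case cost and a single controller, the set of states compatible with the data is such a summary \cite{bertsekas}. The common information approach \cite{nayyar} extends this result to agents with partial history sharing \cite{gagrani}.

Dave, Venkatesh, and Malikopoulos \cite{dave} treated $N$ subsystems with nested common information, finite-valued variables, and a finite horizon. They assigned a set-valued information state $\Pi_t^n$ to each subsystem $n$ and showed that, for a worst-case terminal cost, subsystem $n$ needs its common information only through $\Pi_t^n,\dots,\Pi_t^N$ \cite[Theorem 4]{dave}. Their proof, the only one known to us, passes through $N$ centralized problems. For each subsystem in turn, it fixes the strategies of the less informed subsystems, converts those of the better informed ones into prescriptions, enlarges the state, derives the evolution of the information state, and invokes the dynamic program (DP) of \cite{bertsekas}.

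Our contribution is a direct proof of this result (Theorem \ref{thm:main}). We take an arbitrary strategy and keep its control laws, but we evaluate them on a substitute for the common information. The substitute is selected from the information states (Lemma \ref{lem:rep}) so that, together with the true state, it describes a situation which the original strategy could have reached. The worst case therefore cannot become worse. The argument solves no auxiliary control problem and relies on no outside theorem. It does not even need the evolution of the information states.

Several ideas in the proof have precedents. Imitating an arbitrary strategy forward in time, instead of optimizing backward, goes back to Derman and Strauch \cite{derman} for Markov decision processes. A related reduction for stochastic teams appears in \cite{tavafoghi}. Closest to our method is the work of Berwanger and coauthors on coordination games against nature. They identify homomorphically equivalent models of the players' knowledge \cite{bkp}, use the bounded size of such models under hierarchical information \cite{bmv}, and fold a strategy by redirecting its decisions to representative nodes \cite{bmr}. In their language, the map in Lemma \ref{lem:rep} is an endomorphism of an epistemic model. Their constructions aim at finite-state winning strategies, and proceed through an unfolded game or through annotated strategies. For expected rewards, histories are merged without loss in \cite{oliehoek}, and hierarchical teams are analyzed in \cite{peralez} with nested beliefs and Bellman equations, with decisions taken from the least to the most informed player. What we add is an explicit selection whose $n$-th component depends only on $\Pi_t^n,\dots,\Pi_t^N$, and the observation that this selection is all that the theorem requires.

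The paper has five further sections. Section \ref{sec:problem} states the model, and Section \ref{sec:equivalent} rewrites it with subsystems as the decision makers. Section \ref{sec:main} contains the proof, Section \ref{sec:example} illustrates it, and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation} \label{sec:problem}

We work in the model of \cite{dave}. There are subsystems $n \in \mathcal{N} = \{1,\dots,N\}$, each with a finite set of agents $\mathcal{K}^n$, and times $t = 0,\dots,T$. Every variable takes values in a nonempty finite set, denoted by the corresponding calligraphic letter. Agent $k \in \mathcal{K}^n$ observes $Y_t^{k,n}$ and takes an action $U_t^{k,n}$. Writing $U_t$ for the tuple of all actions, the state and the observations obey
\begin{equation*}
X_{t+1} = f_t(X_t,U_t,W_t), \quad Y_t^{k,n} = h_t^{k,n}(X_t,V_t^{k,n}).
\end{equation*}

The primitive variables $X_0$, $W_t$, and $V_t^{k,n}$ are independent in the non-stochastic sense \cite{nair}. That is, they are the coordinates of an \textit{outcome} $\omega$ which ranges over the product $\Omega$ of their feasible sets. An \textit{uncertain variable} is a function on $\Omega$. For uncertain variables $A$ and $B$, the range of $A$ is $\rng{A} := A(\Omega)$, and its conditional range given $B$ is the set-valued uncertain variable
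\begin{equation*}
\rng{A \,|\, B}(\omega) := \{A(\omega') : \omega' \in \Omega, \; B(\omega') = B(\omega)\}.
\end{equation*}
We call $A$ a \textit{function of} $B$ if $B(\omega) = B(\omega')$ implies $A(\omega) = A(\omega')$.

\begin{definition}
The \textit{memory} $M_t^{k,n}$ is a fixed subset of the variables $\{Y_{0:t-1}^{i,m}, U_{0:t-1}^{i,m} : i \in \mathcal{K}^m, m \geq n\}$. The \textit{common}, \textit{private}, and \textit{new information} are, respectively,
\begin{gather*}
C_t^n := \textstyle\bigcap_{k \in \mathcal{K}^n} M_t^{k,n}, \qquad L_t^{k,n} := M_t^{k,n} \setminus C_t^n, \\
Z_{t+1}^n := C_{t+1}^n \setminus C_t^n.
\end{gather*}
\end{definition}

The subsystems are \textit{nested}, i.e., $C_t^N \subseteq \dots \subseteq C_t^1$. Agents have perfect recall and receive only data which a sender holds, i.e.,
\begin{equation} \label{eq:memory}
M_t^{k,n} \subseteq M_{t+1}^{k,n} \subseteq \bigcup_{m \geq n, \, i \in \mathcal{K}^m} \big(M_t^{i,m} \cup \{Y_t^{i,m}, U_t^{i,m}\}\big).
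\end{equation}
In particular, $C_{t+1}^n = (C_t^n, Z_{t+1}^n)$.

A \textit{control strategy} $\bg$ consists of laws $U_t^{k,n} = g_t^{k,n}(Y_t^{k,n}, L_t^{k,n}, C_t^n)$. It turns all of the above into uncertain variables, and we write $\rng{A}^{\bg}$ to show which strategy is in use.

\begin{problem} \label{prob:main}
Given a terminal cost $d_T : \mathcal{X}_T \to \mathbb{R}_{\geq 0}$, minimize $\mathcal{J}(\bg) := \max\{d_T(x) : x \in \rng{X_T}^{\bg}\}$ over all control strategies $\bg$.
\end{problem}

The minimum is attained because there are finitely many strategies.

\section{Equivalent System with Nested Information} \label{sec:equivalent}

In this section, we make the usual change of notation \cite{nayyar, dave}. The \textit{partial action} of subsystem $n$ is the tuple of maps
\begin{equation*}
\hat{U}_t^n = \hat{g}_t^n(C_t^n) := \big(g_t^{k,n}(\cdot,\cdot,C_t^n) : k \in \mathcal{K}^n\big),
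\end{equation*}
and agent $k$ acts by evaluating the $k$-th map at $(Y_t^{k,n}, L_t^{k,n})$. A \textit{partial strategy} $\hat{\bg} = (\hat{g}_t^n)_{t,n}$ is thus a control strategy with its arguments regrouped, and we identify the two. This also identifies Problems 1 and 2 of \cite{dave}. Let $\hat{U}_t := \hat{U}_t^{1:N}$ and
\begin{align*}
\hat{X}_t &:= \big(X_t, (Y_t^{k,n}, L_t^{k,n})_{k,n}\big), \\
\hat{W}_t &:= \big(W_t, (V_{t+1}^{k,n})_{k,n}\big).
\end{align*}

\begin{lemma} \label{lem:dynamics}
For each $t < T$, there are functions $\hat{f}_t$ and $\hat{h}_t^n$, $n \in \mathcal{N}$, such that under every strategy
\begin{equation} \label{eq:dynamics}
\hat{X}_{t+1} = \hat{f}_t(\hat{X}_t, \hat{U}_t, \hat{W}_t), \quad Z_{t+1}^n = \hat{h}_t^n(\hat{X}_t, \hat{U}_t).
\end{equation}
\end{lemma}

\begin{proof}
The pair $(\hat{X}_t, \hat{U}_t)$ determines $U_t$. Together with $\hat{W}_t$, it therefore determines $X_{t+1}$ and every $Y_{t+1}^{k,n}$. A variable in $L_{t+1}^{k,n}$ or $Z_{t+1}^n$ lies outside $C_t^n$, hence outside $C_t^m$ for all $m \geq n$. By \eqref{eq:memory}, it is an entry of $\hat{X}_t$ or of $U_t$.
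\end{proof}

\begin{remark}
The second inclusion in \eqref{eq:memory} is implicit in \cite{dave}, where an inclusion of this kind is used to derive \eqref{eq:dynamics}. We need it for nothing else, and our results hold for every nested system which satisfies \eqref{eq:dynamics}. No generality is lost, since the equivalent problem and the information states in \cite[Theorem 4]{dave} are defined through \eqref{eq:dynamics}. The further conditions $L_t^{k,m} \cap C_t^n = \emptyset$ and $Z_t^m \subseteq Z_t^n$, $m > n$, of \cite{dave} are not needed.
\end{remark}

The \textit{reachable set} of a strategy $\bg$ at time $t$ is $\mathcal{R}_t := \rng{\hat{X}_t, C_t^{1:N}}^{\bg}$. If $t<T$, $(x, c^{1:N}) \in \mathcal{R}_t$, and $u = (\hat{g}_t^n(c^n))_{n}$, then for every $w \in \hat{\mathcal{W}}_t$,
\begin{equation} \label{eq:closure}
\Big(\hat{f}_t(x,u,w), \, \big(c^n, \hat{h}_t^n(x,u)\big)_{n \in \mathcal{N}}\Big) \in \mathcal{R}_{t+1}.
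\end{equation}
Indeed, take an outcome which yields $(x, c^{1:N})$ and reset its coordinate $\hat{W}_t$ to $w$. This leaves $(\hat{X}_t, C_t^{1:N})$ unchanged, and \eqref{eq:dynamics} gives \eqref{eq:closure}.

\section{Main Results} \label{sec:main}

In this section, we first select representatives at a single time, and then repeat the selection along the horizon. The last two subsections concern the evolution of the information states and other cost criteria.

\subsection{Analysis for a Single Time}

The information state of a subsystem lists the values that it considers possible for the state and for the information states of the better informed subsystems.

\begin{definition} \label{def:state}
Let $\Pi_t^0 := \hat{X}_t$. The \textit{information state} of subsystem $n = 1,\dots,N$ is
\begin{equation*}
\Pi_t^n := \rng{\Pi_t^{0:n-1} \,|\, C_t^n}.
\end{equation*}
\end{definition}

These uncertain variables are defined once the control laws before time $t$ are fixed. By nestedness, $\Pi_t^{n:N}$ is a function of $C_t^n$, so subsystem $n$ may act on it. For the strategies in Theorem \ref{thm:main}, they are exactly the information states of \cite{dave}, as we verify in Subsection \ref{sub:evolution}.

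\begin{lemma} \label{lem:rep}
Fix the control laws before time $t$. There is a map $\rho_t : \Omega \to \Omega$ such that $\hat{X}_t \circ \rho_t = \hat{X}_t$ and, for each $n \in \mathcal{N}$, the variable $C_t^n \circ \rho_t$ is a function of $\Pi_t^{n:N}$.
\end{lemma}

\begin{proof}
We omit the index $t$ and list $\Omega$ in any fixed order. Given $\omega$, let $\omega_N$ be the first outcome with $\Pi^N(\omega_N) = \Pi^N(\omega)$. For $n = N,\dots,1$, let $\omega_{n-1}$ be the first outcome with
\begin{equation*}
C^n(\omega_{n-1}) = C^n(\omega_n), \quad \Pi^{n-1}(\omega_{n-1}) = \Pi^{n-1}(\omega).
\end{equation*}
Such an outcome exists by the definition of $\Pi^n(\omega_n)$, because $\Pi^{0:n-1}(\omega) \in \Pi^n(\omega) = \Pi^n(\omega_n)$. Set $\rho(\omega) := \omega_0$. The last step gives $\hat{X}(\omega_0) = \hat{X}(\omega)$.

For $m \leq n$, the step from $\omega_m$ to $\omega_{m-1}$ preserves $C^m$, and hence $C^n$ by nestedness. Thus $C^n(\omega_0) = C^n(\omega_n)$, and $\omega_n$ was selected using only $\Pi^{n:N}(\omega)$.
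\end{proof}

\subsection{Result for $N$ Subsystems}

The last assertion of the next theorem is \cite[Theorem 4]{dave}.

\begin{theorem} \label{thm:main}
In the model of Section \ref{sec:problem}, for every strategy $\bg$ there is a strategy $\bg^*$ of the form
\begin{equation} \label{eq:form}
\hat{U}_t^n = \hat{g}_t^{*n}(\Pi_t^{n:N}), \quad n \in \mathcal{N}, \; t = 0,\dots,T,
\end{equation}
or equivalently, for each agent $k \in \mathcal{K}^n$,
\begin{equation} \label{eq:form_agent}
U_t^{k,n} = g_t^{*k,n}(Y_t^{k,n}, L_t^{k,n}, \Pi_t^{n:N}),
\end{equation}
with the information states generated by $\bg^*$ itself, such that
\begin{equation} \label{eq:inclusion}
\rng{X_t, U_t}^{\bg^*} \subseteq \rng{X_t, U_t}^{\bg}, \quad t = 0,\dots,T.
\end{equation}
In particular, Problem \ref{prob:main} has an optimal strategy of the form \eqref{eq:form}--\eqref{eq:form_agent}.
\end{theorem}

\begin{proof}
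Let $\mathcal{R}_t$ be the reachable sets of $\bg$. We build $\bg^*$ forward in time, and all uncertain variables below are those of $\bg^*$. Along with it, we build substitutes $D_t^n$ for the common information such that

(a) $D_t^n$ is a function of $C_t^n$ for each $n$, and

(b) $(\hat{X}_t, D_t^{1:N}) \in \mathcal{R}_t$ at every outcome.

\noindent At $t = 0$ no action has been taken, so $D_0^n := C_0^n$ will do.

Suppose that the laws before time $t$ and $D_t^{1:N}$ have been built. Take $\rho_t$ from Lemma \ref{lem:rep} and set
\begin{equation*}
E_t^n := D_t^n \circ \rho_t, \qquad \hat{U}_t^n := \hat{g}_t^n(E_t^n).
\end{equation*}
By (a), $E_t^n$ is a function of $C_t^n \circ \rho_t$, hence of $\Pi_t^{n:N}$, hence of $C_t^n$. We have therefore defined admissible laws of the form \eqref{eq:form} at time $t$, which we extend arbitrarily to arguments that do not occur. Since $\rho_t$ preserves $\hat{X}_t$, evaluating (b) at $\rho_t(\omega)$ gives
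\begin{equation} \label{eq:invariant}
(\hat{X}_t, E_t^{1:N}) \in \mathcal{R}_t \quad \text{at every outcome } \omega.
\end{equation}
If $t < T$, set $D_{t+1}^n := (E_t^n, Z_{t+1}^n)$. This is a function of $C_{t+1}^n = (C_t^n, Z_{t+1}^n)$, which is (a) at time $t+1$. Applying \eqref{eq:closure} to \eqref{eq:invariant} with $w = \hat{W}_t$, and using \eqref{eq:dynamics}, gives (b) at time $t+1$. The construction is complete.

By \eqref{eq:invariant}, each value of $(\hat{X}_t, E_t^{1:N})$ occurs under $\bg$ as a value of $(\hat{X}_t, C_t^{1:N})$, and there $\bg$ takes the same actions as $\bg^*$. This proves \eqref{eq:inclusion}. The case $t = T$ yields $\mathcal{J}(\bg^*) \leq \mathcal{J}(\bg)$, so $\bg^*$ is optimal whenever $\bg$ is.
\end{proof}

\begin{remark}
The substitutes serve only to define the laws, and the agents do not store them. Let $\mathcal{P}_t^0 := \hat{\mathcal{X}}_t$, and let $\mathcal{P}_t^n$ be the power set of $\mathcal{P}_t^0 \times \dots \times \mathcal{P}_t^{n-1}$. Then $\Pi_t^n \in \mathcal{P}_t^n$, so the sizes of the domains in \eqref{eq:form} are bounded in terms of $N$ and $|\hat{\mathcal{X}}_t|$ alone.
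\end{remark}

\subsection{Evolution of the Information States} \label{sub:evolution}

In \cite{dave}, the information states are generated by a recursion driven by prescriptions. We now check that Definition \ref{def:state} produces the same sets.

For a strategy of the form \eqref{eq:form}, let $G_t(p^{1:N}) := (\hat{g}_t^{*m}(p^{m:N}))_{m \in \mathcal{N}}$ and $\Gamma_t^n := G_t(\cdot, \Pi_t^{n:N})$. The map $\Gamma_t^n$ sends $p^{1:n-1}$ to a joint partial action. It collects $\hat{U}_t^{n:N}$ and what \cite{dave} calls the prescriptions of subsystem $n$ for the subsystems $m < n$. In particular, $\Gamma_t^1 = \hat{U}_t$.

Recursively in $n$, let $\tilde{f}_t^n(P,\gamma,z)$ be the set of all tuples $(\hat{f}_t(x,u,w), q^{1:n-1})$ for which
\begin{gather*}
(x, p^{1:n-1}) \in P, \quad w \in \hat{\mathcal{W}}_t, \\
u = \gamma(p^{1:n-1}), \quad \hat{h}_t^n(x,u) = z, \\
q^m = \tilde{f}_t^m\big(p^m, \gamma(\cdot, p^{m:n-1}), \hat{h}_t^m(x,u)\big), \quad 1 \leq m < n.
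\end{gather*}
This function does not involve the strategy. It is the update of \cite[Lemmas 4--6 and Appendix A]{dave}, which is written out there for $n = 2$.

\begin{lemma} \label{lem:evolution}
Under any strategy of the form \eqref{eq:form}, for all $n \in \mathcal{N}$ and $t < T$,
\begin{equation*}
\Pi_{t+1}^n = \tilde{f}_t^n(\Pi_t^n, \Gamma_t^n, Z_{t+1}^n).
\end{equation*}
\end{lemma}

\begin{proof}
Assume the claim for all subsystems $m < n$. Consider the outcomes with a given attained value of $C_t^n$. On them, $\Pi_t^n = P$ and $\Gamma_t^n = \gamma$ are constant. The pair $(\Pi_t^{0:n-1}, \hat{W}_t)$ ranges over all of $P \times \hat{\mathcal{W}}_t$, because resetting $\hat{W}_t$ changes neither $C_t^n$ nor $\Pi_t^{0:n-1}$. Where this pair equals $((x, p^{1:n-1}), w)$, we have $\hat{U}_t = u = \gamma(p^{1:n-1})$ and $\Gamma_t^m = \gamma(\cdot, p^{m:n-1})$ for $m<n$. By \eqref{eq:dynamics} and the assumption, $Z_{t+1}^n = \hat{h}_t^n(x,u)$ and $\Pi_{t+1}^{0:n-1} = (\hat{f}_t(x,u,w), q^{1:n-1})$. Conditioning further on $Z_{t+1}^n = z$ leaves exactly the tuples in $\tilde{f}_t^n(P,\gamma,z)$.
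\end{proof}

At $t = 0$ the memories are empty, and both definitions give $\Pi_0^n = \rng{\Pi_0^{0:n-1}}$. By Lemma \ref{lem:evolution}, they agree at all times.

\subsection{Extension to Other Costs}

The strategy $\bg^*$ was built without reference to the cost. By \eqref{eq:inclusion}, it performs at least as well as $\bg$ for all terminal costs at once. The same holds for the worst-case value of any peak cost $\max_t d_t(X_t,U_t)$. Moreover, $\bg^*$ satisfies every constraint $(X_t,U_t) \in \mathcal{S}_t$ which $\bg$ satisfies at all outcomes.

The inclusion \eqref{eq:inclusion} concerns one time at a time, so it does not by itself cover additive costs. For these, one appends the accrued cost $A_t := \sum_{\ell < t} d_\ell(X_\ell,U_\ell)$ to the state, as in \cite{bertsekas, dave}. Theorem \ref{thm:main} then applies to the terminal cost $A_T + d_T(X_T)$, with the information states of the enlarged system.

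\section{Numerical Example} \label{sec:example}

We illustrate the selection with two subsystems of one agent each and $T = 2$. The initial state $X_0 = (B,S)$ is one of the six pairs in Table \ref{tab:example}. At time $0$, agent $1$ observes $(B,S)$ and agent $2$ observes $B$. Agent $1$ stores both observations, agent $2$ stores its own, and $X_1 = S$. At time $1$, each agent chooses a bit. All noises and all other observations and actions are constant. The cost is $X_2 \in \{0,1\}$, which is $0$ exactly when the two bits agree and $S$ is either that bit or the symbol $*$.

Here $\Pi_1^1$ can be identified with $\{S\}$, and $\Pi_1^2$ with $\rng{S \,|\, B}$. The table lists the outcomes in the order used in Lemma \ref{lem:rep}, a strategy $\bg$ of cost $0$, and the resulting $\bg^*$.

\begin{table}[ht]
\centering
\caption{Representatives and the bit chosen by both agents.}
\label{tab:example}
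\begin{tabular}{ccccc}
\hline
$\omega = (B,S)$ & $\rng{S \,|\, B}$ & Bit under $\bg$ & $\rho_1(\omega)$ & Bit under $\bg^*$ \\
\hline
$(1,0)$ & $\{0,*\}$ & $0$ & $(1,0)$ & $0$ \\
$(1,*)$ & $\{0,*\}$ & $0$ & $(1,*)$ & $0$ \\
$(2,1)$ & $\{1,*\}$ & $1$ & $(2,1)$ & $1$ \\
$(2,*)$ & $\{1,*\}$ & $1$ & $(2,*)$ & $1$ \\
$(3,*)$ & $\{*\}$ & $1$ & $(3,*)$ & $1$ \\
$(4,*)$ & $\{*\}$ & $0$ & $(3,*)$ & $1$ \\
\hline
\end{tabular}
\end{table}

The last two outcomes have the same information states, but $\bg$ treats them differently. The selection merges them for both agents together, and the cost remains $0$.

The example also shows why the selection starts from the least informed subsystem. In any strategy of cost $0$, agent $2$ chooses $0$ when $B = 1$ and $1$ when $B = 2$. Agent $1$ must then act differently at $(1,*)$ and $(2,*)$, although $\Pi_1^1 = \{*\}$ at both. Hence, $\Pi_t^{n:N}$ cannot in general be replaced by $\Pi_t^n$ in \eqref{eq:form}.

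\section{Conclusion} \label{sec:conclusion}

We have derived the structural theorem of \cite{dave} for finite systems with nested subsystems from two facts. Nested information admits consistent representatives which depend only on the information states, and the reachable sets of a strategy are closed under its own control laws. The argument applies to every strategy, optimal or not. It does not reduce the effort of finding an optimal strategy, for which one may use the DP in \cite{dave}. A natural next question is whether approximate representatives can give smaller domains with a controlled loss in performance.

\end{document}
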